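# The Edge Reduction in Mixing Algorithms for Approximate Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for approximate Nash equilibria in bimatrix games typically find a few strategies and then mix them. Deng, Li, and Li proved that an optimal mixture can be computed in polynomial time when one player has a single candidate strategy, or when one has two and the other at most three. We give a short proof of their theorem. Some optimal mixture lies on a pair of edges of two polytopes, and each pair of edges is settled by inspecting five line segments.

For an $m\times n$ game with at most three candidates per player, this takes $O(mn+m\log m+n\log n)$ arithmetic operations, comparisons, and square roots. In this model the logarithmic terms cannot be dropped. The same proof gives polynomial time for any fixed numbers of candidates. We also give a short proof that the Deligkas–Fasoulakis–Markakis search phase, followed by optimal mixing, has approximation bound $1/3+\delta$.

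## 1 Introduction

Computing a Nash equilibrium is a central problem of algorithmic game theory, and it is PPAD-complete even with two players [3]. Much effort has therefore gone into polynomial-time algorithms for approximate equilibria. As their guarantees improved, their proofs became harder to check.

Deng, Li, and Li [6] brought these algorithms under one *search-and-mix* paradigm. A search phase produces $s$ row strategies and $t$ column strategies. A mixing phase then finds convex combinations of them that minimize the larger regret. Their main theorem [6, Theorem 4.2] solves this *$(s,t)$-mixing problem* exactly in three cases, with a proof of more than ten pages.

In this work, we prove that theorem from two elementary lemmas and the classical algorithm for intersecting half-spaces. Table 1 compares the running times.

| $(s,t)$ | Bound in [6] | Bound proved here |
|---|---|---|
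| $(1,t)$ | $O(mnt)$ plus one linear program | the same |
| $(2,2)$ | $O(mn+m\log m+n\log n)$, written as $O(mn)$ | $O(mn+m\log m+n\log n)$ |
| $(2,3)$ | $O(m^2(n+\log m)+n\log n)$ | $O(mn+m\log m+n\log n)$ |
| $(3,3)$ | none | $O(mn+m\log m+n\log n)$ |
| any fixed pair | none | polynomial |

*Table 1: Exact mixing in $m\times n$ games, counting operations on real numbers.*

The second row needs a comment. The proof in [6] gives $O(mn+m\log m+n\log n)$, and the statement shortens this to $O(mn)$. The two agree when $\log m=O(n)$ and $\log n=O(m)$. We prove the unabbreviated bound. Proposition 5.2 shows that, without such a condition, $O(mn)$ is unattainable in the model of computation that both proofs use.

### 1.1 Related work

Daskalakis, Mehta, and Papadimitriou [4] obtained the guarantee $1/2$, and Bosse, Byrka, and Markakis [2] obtained $0.364$. Tsaknakis and Spirakis [14] reached $0.3393+\delta$ by a descent method, which Deligkas, Fasoulakis, and Markakis (DFM) [5] refined to $1/3+\delta$. Recently, Li and Li [11] reached about $0.30954+\delta$. Their algorithm calls $(2,2)$-mixing, solved to a prescribed additive accuracy. The authors of [6] also returned to the mixing problem in [7]. We have not had access to the text of [7], so our comparisons of proofs refer to [6].

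Our tools have classical origins. Replacing best-response payoffs by variables goes back at least to Mangasarian and Stone [12], who optimize the sum of the two regrets in this way. A single bilinear function on a product of polytopes is minimized at a pair of vertices; see Konno [10]. Extreme points of hyperplane sections were described by Dubins [9].

The closest precedent for our edge lemma is due to Dey, Santana, and Wang [8, Proposition 1]. For one bilinear equation over a box, they show that extreme points have at most one fractional coordinate in each block of variables. Our lemma is the same kind of argument on general polytopes. Finally, the fact that a bilinear map of the square has an affine Jacobian determinant is familiar from quadrilateral finite elements. Our contribution is to combine these ideas to solve the mixing problem.

### 1.2 The previous approach

The proof in [6] divides the domain into cells on which the best responses do not change. It derives Karush–Kuhn–Tucker conditions on a cell and refines them by an induction over faces. It then solves the resulting cases separately for $(2,2)$ and $(2,3)$. The latter requires minimizing a bivariate rational function over a polygon.

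### 1.3 The new approach

There are only two regrets to control. A player can hold one of them constant and improve the other by linear programming, and this takes the player to an edge of a polytope. Hence each player needs only one degree of freedom, however many strategies are being mixed. The three-dimensional cells of [6] never have to be examined.

### 1.4 Main contributions

- We prove the main theorem of [6] with one algorithm for all $s,t\le3$. It is faster in the $(2,3)$ case and also covers $(3,3)$.
- We extend the algorithm to every fixed $(s,t)$. For rational input, some optimal solution involves at most one square root.
- Starting from the stationarity inequality of [14], we replace the case analysis behind the $1/3+\delta$ upper bound of [6, Theorem B.18] by a short convexity argument.

### 1.5 Organization

Section 2 fixes notation. Section 3 states the main theorem, and **Appendix A contains its entire proof**. Section 4 proves the $1/3+\delta$ bound. Section 5 states the extension and the lower bound, which are proved in Appendix B. Section 6 concludes.

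## 2 Preliminaries

#### Vectors and polytopes

We write $\Delta_k$ for the set of probability vectors in $\mathbb R^k$, $\mathbf 1$ for the all-ones vector, and $\max\{v\}$ for the largest entry of $v$. An *edge* of a polytope is a closed one-dimensional face. A function of two vector arguments is *biaffine* if it is affine in each when the other is fixed.

#### Games and regrets

A game is a pair $R,C\in[0,1]^{m\times n}$. The regrets at $(x,y)\in\Delta_m\times\Delta_n$ are
$$f_R(x,y)=\max\{Ry\}-x^{\mathsf T}Ry,\qquad f_C(x,y)=\max\{C^{\mathsf T}x\}-x^{\mathsf T}Cy.$$
Put $f=\max\{f_R,f_C\}$. A profile is an $\epsilon$-approximate Nash equilibrium when $f\le\epsilon$ there. Both regrets lie in $[0,1]$, and both are convex in either player's strategy when the other's is fixed.

#### Model of computation

Arithmetic operations, comparisons, and square roots have unit cost. This is implicit in [6], which solves quadratic equations in constant time. Following the usage there, $L(t,m)$ is the cost of a linear program with $t+O(1)$ variables and $m+O(1)$ constraints besides sign constraints.

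The main proof cites one algorithm.

**Fact 2.1** (Preparata and Muller [13]). *In dimension at most three, a bounded intersection of $k$ half-spaces has $O(k)$ edges. They can be listed, with their endpoints, in time $O(k\log k)$.*

## 3 Algorithms for the mixing phase

**Definition 3.1** ($(s,t)$-mixing problem [6]). The input is a game $(R,C)$ and strategies $x_1,\dots,x_s\in\Delta_m$ and $y_1,\dots,y_t\in\Delta_n$, which form the columns of matrices $X$ and $Y$. The output is a minimizer of
$$F(\alpha,\beta)=f(X\alpha,Y\beta)\qquad\text{over }\Delta_s\times\Delta_t.$$

Three features of $F$ stand in the way, and we remove them in turn.

1. *The best-response payoffs are piecewise linear.* We turn them into variables, which makes both regrets biaffine on a product of polytopes (Appendix A.1).
2. *The domain has many dimensions.* We show that a pair of edges contains an optimum (Lemma A.1).
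3. *The objective is nonconvex on a pair of edges.* We show that an optimum lies on the boundary of this square or on one explicit line (Lemma A.2).

**Theorem 3.2.** *In the model of Section 2, the following hold.*

1. *The $(1,t)$-mixing problem can be solved in time $O(mnt+L(t,m))$.*
2. *For $s,t\le3$, the $(s,t)$-mixing problem can be solved in time $O(mn+m\log m+n\log n)$.*

**Example 3.3.** Let each player mix the first two pure strategies of
$$R=\begin{pmatrix}1&0&0\\0&0&0\\1&1&1\end{pmatrix},\qquad C=\begin{pmatrix}0&1/2&1\\1/2&1&1\\0&0&0\end{pmatrix},$$
with weights $(u,1-u)$ and $(v,1-v)$. Then $f_R=1-uv$ and $f_C=(u+v)/2$. The best value on the boundary of the square is $2/3$. The gradients of the regrets are dependent exactly on the line $u=v$. On this line the optimum solves $1-u^2=u$. So the unique minimizer is $u=v=(\sqrt5-1)/2$, and square roots cannot be avoided.

## 4 Approximation analysis

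We now analyze the modified DFM algorithm of [6]. This section is not needed for Theorem 3.2.

The descent procedure of [14] has the following guarantee, in the form given in [5, Lemmas 1 and 2 of the arXiv version]. For any constant $\delta>0$, it finds in polynomial time strategies $x,w\in\Delta_m$ and $y,z\in\Delta_n$, and weights $\rho,\sigma\ge0$ with $\rho+\sigma=1$, such that for all $(x',y')\in\Delta_m\times\Delta_n$,
$$f(x,y)-\delta\le\rho\big[(w-x)^{\mathsf T}Ry'+(x-x')^{\mathsf T}Ry\big]+\sigma\big[x'^{\mathsf T}C(z-y)+x^{\mathsf T}C(y-y')\big].\tag{1}$$

This condition is symmetric in the players. Exchanging them if necessary, assume $f_R(w,z)\ge f_C(w,z)$. The algorithm sets $\hat y=(y+z)/2$, finds a row best response $\hat w$ to $\hat y$, and mixes $x,w,\hat w$ against $y,z$ optimally.

**Theorem 4.1.** *If (1) holds, the resulting profile has $f\le1/3+\delta$.*

The strategy $\hat w$ is from [5], and the two segments in Step 3 also occur in the analysis of [6]. The simplification comes from following the single function $\Phi=\rho f_R+\sigma f_C$ along them.

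*Proof.* We may assume $f(x,y)>1/3+\delta$ and $f_R(w,z)>1/3$, since otherwise $(x,y)$ or $(w,z)$ meets the bound.

**Step 1: Extract relations from the search phase.** Substitute $(x,z)$ and then $(x',y)$ into (1). Since payoffs lie in $[0,1]$, we get
$$\tfrac13<\rho\,(w-x)^{\mathsf T}Rz\le\rho\big(1-f_R(w,z)\big),\tag{2}$$
$$\tfrac13<\rho\,(w-x')^{\mathsf T}Ry+\sigma\big(1-f_C(x',z)\big).\tag{3}$$
By (2) and $f_R(w,z)>1/3$, we have $\rho>1/2$, so $\sigma<1/2$.

**Step 2: Bound $\Phi$ at two profiles.** Let $x'\in\{w,\hat w\}$. Then $x'$ earns at least as much as $w$ against $\hat y$, so
$$(w-x')^{\mathsf T}Ry\le(x'-w)^{\mathsf T}Rz=f_R(w,z)-f_R(x',z).$$
Inserting this into (3) and adding (2) gives $2/3<1-\Phi(x',z)$. Thus $\Phi<1/3$ at both $(w,z)$ and $(\hat w,z)$.

**Step 3: Equalize the regrets.** It suffices to find a segment of mixtures along which only one player moves, with $\Phi<1/3$ at both ends, $f_R\ge f_C$ at one end, and $f_R\le f_C$ at the other. By convexity, $\Phi<1/3$ on the whole segment. By continuity, some point on it has $f_R=f_C$, and there $f=\Phi<1/3$.

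If $f_R(\hat w,z)\le f_C(\hat w,z)$, take the segment from $(w,z)$ to $(\hat w,z)$. Otherwise $f_C(\hat w,z)\le\Phi(\hat w,z)<1/3$. Since $f_R(\hat w,\hat y)=0$,
$$\Phi(\hat w,\hat y)=\sigma\,\frac{f_C(\hat w,y)+f_C(\hat w,z)}2<\frac12\cdot\frac23=\frac13,$$
and we take the segment from $(\hat w,z)$ to $(\hat w,\hat y)$. ∎

## 5 The mixing problems

Section 6 of [6] asks about larger values of $(s,t)$. It suggests that already for $(3,3)$ an exact solution may require a root of a quintic. The edge reduction shows that this obstacle does not arise.

**Theorem 5.1.** *For fixed $s,t$, the $(s,t)$-mixing problem can be solved in time $O(mn+n^s+m^t+n^{s-1}m^{t-1})$. If the input is rational, some optimal solution has all coordinates in $\mathbb Q(\sqrt D)$ for one rational $D\ge0$, and a Turing machine can compute it exactly in this form in polynomial time.*

We also justify the logarithmic terms in Table 1. An *algebraic computation tree* is a deterministic program, for one input size, that uses arithmetic operations, square roots, and comparisons.

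**Proposition 5.2.** *Every algebraic computation tree that solves $(2,2)$-mixing for $m\times3$ games has depth $\Omega(m\log m)$.*

By symmetry, $3\times n$ games require depth $\Omega(n\log n)$. The proofs are in Appendix B.

## 6 Conclusion and Discussion

Exact mixing reduces to listing the edges of two polytopes and solving a constant-size problem for each pair. The reduction depends on there being only two regrets, and we make no claim for more players. Polynomial dependence on $s$ and $t$ should not be expected, since mixing all pure strategies optimally yields an exact equilibrium. It would be interesting to know whether weighted regrets, as in Section 4, also shorten the analysis of [11].

## A Mixing algorithms

### A.1 Lifting

Define
$$P=\{(\alpha,a)\in\Delta_s\times\mathbb R:\ C^{\mathsf T}X\alpha\le a\mathbf 1,\ a\le2\},$$
$$Q=\{(\beta,b)\in\Delta_t\times\mathbb R:\ RY\beta\le b\mathbf 1,\ b\le2\}.$$
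These are polytopes of dimensions $s$ and $t$. Within their affine hulls they are given by $n+s+1$ and $m+t+1$ inequalities. On $P\times Q$, consider the biaffine functions
$$p=b-\alpha^{\mathsf T}X^{\mathsf T}RY\beta,\qquad q=a-\alpha^{\mathsf T}X^{\mathsf T}CY\beta.$$
We have $p\ge f_R(X\alpha,Y\beta)$ and $q\ge f_C(X\alpha,Y\beta)$, with equality when $a$ and $b$ take their least feasible values. Therefore **any minimizer of $\max\{p,q\}$ on $P\times Q$ gives an optimal $(\alpha,\beta)$.**

### A.2 Optimization over polytopes

**Lemma A.1** (Edges suffice). *Let $P,Q$ be polytopes of positive dimension, and let $p,q$ be biaffine. Then $\max\{p,q\}$ has a minimizer over $P\times Q$ that lies in the product of an edge of $P$ and an edge of $Q$.*

*Proof.* Take any minimizer $(\xi,\eta)$. The slice
$$S=\{\xi'\in P:\ q(\xi',\eta)=q(\xi,\eta)\}$$
is a nonempty polytope, so the affine function $p(\cdot,\eta)$ attains its minimum over $S$ at a vertex $\xi^*$ of $S$. Passing from $\xi$ to $\xi^*$ preserves $q$ and does not increase $p$. Hence $(\xi^*,\eta)$ is also a minimizer.

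Let $G$ be the face of $P$ that contains $\xi^*$ in its relative interior. If $\dim G\ge2$, then $q(\cdot,\eta)$ is constant along some direction of $G$. This makes $\xi^*$ the midpoint of a nondegenerate segment in $S$, which is impossible for a vertex. So $\xi^*$ lies on an edge of $P$.

Now fix $\xi^*$ and apply the same argument to $\eta$. ∎

**Lemma A.2** (Five segments suffice). *Given*
$$p=p_0+p_1u+p_2v+p_3uv,\qquad q=q_0+q_1u+q_2v+q_3uv,$$
*a minimizer of $\max\{p,q\}$ on $[0,1]^2$ can be found in constant time.*

*Proof.* The $uv$ terms cancel in the Jacobian determinant, leaving an affine function:
$$J=\frac{\partial p}{\partial u}\frac{\partial q}{\partial v}-\frac{\partial p}{\partial v}\frac{\partial q}{\partial u}=(p_1q_2-p_2q_1)+(p_1q_3-p_3q_1)u+(p_3q_2-p_2q_3)v.$$

Suppose $J\not\equiv0$. At an interior point with $J\ne0$, the gradients are independent, so some direction decreases both $p$ and $q$. Every minimizer thus lies on a side of the square or in its intersection with $\{J=0\}$. That intersection is a segment, a point, or empty.

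Suppose $J\equiv0$. Then $(p_1,p_2,p_3)$ and $(q_1,q_2,q_3)$ are linearly dependent, so $p$ and $q$ are affine functions of a single biaffine function $\varphi$. The maximum and minimum of $\varphi$ occur at corners. Since the boundary of the square is connected, $\varphi$ takes all its values there. So the four sides contain a minimizer.

It remains to minimize on at most five segments. Parametrize one by $\tau\in[0,1]$, so that $p$ and $q$ become polynomials in $\tau$ of degree at most two. The least minimizer of $\max\{p,q\}$ is $0$, $1$, or a root of a nonzero polynomial among $p-q$, $p'$, $q'$. Indeed, suppose it is interior and is not an isolated zero of $p-q$. Then $\max\{p,q\}$ agrees near it with one of $p,q$. The derivative of that polynomial vanishes there, and does not vanish identically because the minimizer is the least one. This leaves at most six points to compare on each segment. ∎

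### A.3 Detailed algorithms

> **Algorithm 1: $(s,t)$-mixing**
>
> 1. Compute $C^{\mathsf T}X$, $RY$, $X^{\mathsf T}RY$, and $X^{\mathsf T}CY$.
> 2. List the edges of $P$ and of $Q$.
> 3. For each edge of $P$ and each edge of $Q$, parametrize their product by $[0,1]^2$ and minimize $\max\{p,q\}$ on it by Lemma A.2.
> 4. Return the coordinates $(\alpha,\beta)$ of the best point found.

*Proof of Theorem 3.2.* Algorithm 1 is correct by Appendix A.1 and Lemma A.1. For $s,t\le3$, Step 1 takes time $O(mn)$. By Fact 2.1, Step 2 takes time $O(n\log n+m\log m)$ and produces $O(n)$ edges of $P$ and $O(m)$ edges of $Q$. Step 3 therefore solves $O(mn)$ problems, each in constant time. This proves statement 2.

Statement 1 is a linear program, as in [6]. When $s=1$, we have $F=\max\{M\beta\}$, where the $(m+1)\times t$ matrix $M$ has entries
$$M_{ij}=(Ry_j)_i-x_1^{\mathsf T}Ry_j\quad(i\le m),\qquad M_{m+1,j}=f_C(x_1,y_j).$$
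Compute $M$ in time $O(mnt)$. Then minimize $h$ subject to $M\beta\le h\mathbf 1$ and $\beta\in\Delta_t$, in time $L(t,m)$. ∎

## B Missing proofs

### B.1 Proof of Theorem 5.1

Only Step 2 of Algorithm 1 changes. Within the affine hull of $P$, each edge lies on a line obtained by making $s-1$ independent inequalities tight. There are $O(n^{s-1})$ such lines, and each can be intersected with $P$ in time $O(n)$. In time $O(n^s)$ we thus obtain $O(n^{s-1})$ segments in $P$, possibly degenerate, which include all its edges. We treat $Q$ likewise and run Step 3 on all pairs of segments. This gives the stated bound.

For rational input, the endpoints of these segments are rational with polynomial bit length. So are the endpoints of the segments in Lemma A.2. Each candidate $\tau$ is a root of a nonzero rational polynomial of degree at most two. Hence the candidate point and its objective value lie in one field $\mathbb Q(\sqrt D)$ and have descriptions of polynomial length. Two values from possibly different such fields can be compared exactly with a constant number of squarings and sign tests. ∎

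### B.2 Proof of Proposition 5.2

We use Ben-Or's theorem [1]: an algebraic computation tree that decides membership in a subset of $\mathbb R^k$ with $N$ connected components has depth $\Omega(\log N-k)$.

Put $k=m-2$ and $r=1/(2k-1)$. Let $W$ be the set of $c\in[0,1]^k$ for which the open intervals $(c_i-r,c_i+r)$ cover $[0,1]$. Every ordering of the numbers $(2i-1)/(2k)$, $1\le i\le k$, gives a point of $W$. No point of $W$ has two equal coordinates, because $k-1$ of the intervals have total length less than $1$. Hence $W$ has at least $k!$ components, and deciding membership requires depth $\Omega(k\log k)$.

Given $c\in[0,1]^k$, build a game with entries in $[0,1]$ as follows. The first two rows of $R$ are $(1/4,0,0)$ and $(0,0,0)$, and row $i+2$ is
$$\Big(\tfrac12+\tfrac14(r^2-c_i^2+2c_i),\ \ \tfrac12+\tfrac14(r^2-c_i^2),\ \ 0\Big).$$
The first two rows of $C$ are $(1/2,0,1)$ and $(1,1/2,1)$, and its other rows are zero.

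Let the players mix their first two pure strategies with weights $(u,1-u)$ and $(v,1-v)$. Then $f_C=(1+u-v)/2$, and the row player earns $uv/4$. Therefore $f\le1/2$ exactly when
$$u\le v\qquad\text{and}\qquad r^2-c_i^2+2c_iv\le uv\quad\text{for all }i.$$
For a given $v$, the best choice is $u=v$, and the condition becomes $|v-c_i|\ge r$ for all $i$. So the optimal value exceeds $1/2$ if and only if $c\in W$.

Checking that $c\in[0,1]^k$, building the game, and evaluating $f$ at the output take $O(k)$ operations. The mixing algorithm must therefore use $\Omega(k\log k)$ operations in the worst case. ∎
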